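\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale=0.75]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\bf\Large An exact learning rate condition for SGD-type methods\\ on star-convex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the last iterate of SGD converges on smooth star-convex functions, for martingale noise with the usual conditional variance bound. For nonincreasing learning rates with $\alpha_k\to0$ and $\sum\alpha_k=\infty$, the expected gap tends to zero on every such problem if and only if $\alpha_n\sum_{k\le n}\alpha_k^2\to0$. Xiao and Yang introduced this as a sufficient condition for convex problems. For momentum and Nesterov SGD with constant or slowly decreasing damping $\mu_k$, where $\alpha_k/\mu_k\to0$ and $\alpha_k\mu_k$ is nonincreasing with infinite sum, the exact condition is $\alpha_n\mu_n\sum_{k\le n}(\alpha_k/\mu_k)^2\to0$. We also give the exact condition for non-monotone learning rates. For the power-law schedules of this class with $\sum(\alpha_k/\mu_k)^2=\infty$ we find the worst-case rate, and show that it is attained by uniform sampling from four functions on $\R^5$ that differ by linear terms. In particular, for $\alpha_k=k^{-a}$ with $0<a<1/3$, there is one such finite sum on which the expected loss of SGD is unbounded.
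\end{abstract}

\section{Introduction}

We are concerned with the last iterate of stochastic gradient descent (SGD) and its momentum variants for minimizing $f:\R^d\to\R$. The model case is the finite sum
\begin{equation}\label{eq:sum}
f(x)=\frac1S\sum_{i=1}^Sf_i(x),
\end{equation}
where each step uses the gradient of one component, drawn independently and uniformly. We write a stochastic gradient as $\nabla f-\xi_k$ and consider three methods, in the form used by Xiao and Yang \cite{XY}:

$\bullet$ vanilla SGD (vSGD)
\begin{equation}\label{eq:v}
x_k=x_{k-1}-\alpha_k\nabla f(x_{k-1})+\alpha_k\xi_k;
\end{equation}

$\bullet$ momentum SGD (mSGD), with $y_{k-1}=x_{k-1}$ in
\begin{equation}\label{eq:m}
x_k=x_{k-1}+\alpha_kv_k,\qquad v_k=(1-\alpha_k\mu_k)v_{k-1}-\alpha_k\nabla f(y_{k-1})+\alpha_k\xi_k;
\end{equation}

$\bullet$ Nesterov accelerated SGD (NaSGD), which is \eqref{eq:m} with $y_{k-1}=x_{k-1}+\alpha_k(1-\alpha_k\mu_k)v_{k-1}$.

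The initial values $x_0,v_0$ are deterministic. With $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$, the noise satisfies
\begin{equation}\label{eq:noise}
\E[\xi_k|\mathcal F_{k-1}]=0,\qquad \E[\|\xi_k\|^2|\mathcal F_{k-1}]\le M+V\|\nabla f(x_{k-1})\|^2 .
\end{equation}
For vSGD we set $\mu_k=1$, and call positive learning rates \emph{admissible} if they obey the divergence condition $\alpha_k\to0$, $\sum\alpha_k=\infty$. For mSGD and NaSGD, positive sequences $(\alpha_k,\mu_k)$ are \emph{admissible} if
\begin{equation}\label{eq:adm}
\alpha_k\mu_k<1,\qquad \frac{\alpha_k}{\mu_k}\to0,\qquad \sum_k\alpha_k\mu_k=\infty,\qquad 0\le\frac1{\mu_k}-\frac1{\mu_{k-1}}=o(\alpha_k).
\end{equation}
The last requirement is stronger than its counterpart in \cite{XY}. It allows constant damping and the power laws
\begin{equation}\label{eq:power}
\alpha_k=\alpha_1k^{-a},\qquad\mu_k=\mu_1k^{-b},\qquad 0\le b<a,\quad a+b<1 .
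\end{equation}

We call $f$ \emph{smooth}, or $L$-smooth, if $\nabla f$ is $L$-Lipschitz. We call it \emph{$\nu$-quasar-convex}, where $0<\nu\le1$, if it has a minimizer $x^*$, with value $f^*$, such that
\begin{equation}\label{eq:star}
\ip{\nabla f(x)}{x-x^*}\ge\nu\,(f(x)-f^*)\qquad\text{for all }x .
\end{equation}
The case $\nu=1$ is \emph{star-convexity} \cite{NP,LV}. These are standard models of tractable non-convexity \cite{HSS}. They occur in the identification of linear dynamical systems \cite{HMR}, and have been observed along the training paths of neural networks \cite{Zhou}.

The classical theory assumes $\sum\alpha_k^2<\infty$ \cite{RM,BT}. Xiao and Yang \cite{XY} asked what can be proved without this assumption. For smooth convex $f$ they showed that vSGD has $\E f(x_n)\to f^*$ whenever
\begin{equation}\label{eq:XY}
\alpha_n\sum_{k=1}^n\alpha_k^2\to0 .
\end{equation}
For $\alpha_k=k^{-a}$ this means $a>1/3$, an exponent that also appears in the bounds of Moulines and Bach \cite{MB}. On convex problems it is not a real threshold. For $V=0$, the last-iterate bounds of Liu and Zhou \cite{LZ} and the exact worst case found by Grimmer and Shen \cite{GS} give convergence for every $0<a\le1$; see also \cite{GCKP}.

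Those arguments compare the last iterate with earlier iterates, which \eqref{eq:star} does not permit. Guarantees for SGD on quasar-convex functions therefore mostly concern the best or a random iterate \cite{HMR,GSL}. Orvieto and Lucchi \cite{OL} give last-iterate rates for $a>1/2$. On the negative side, Drori and Shamir \cite{DS} prove finite-horizon lower bounds for general non-convex functions. To our knowledge, the schedules for which the last iterate converges under \eqref{eq:star} have not been identified for any of the three methods.

We identify them here. Define the effective step $\gamma_k=\alpha_k/\mu_k$, and let
\[
q_k=\alpha_k\mu_k,\qquad c_n=1+\sum_{k\le n}\gamma_k^2,\qquad A_{m,n}=\sum_{m<k\le n}\gamma_k,\qquad B_{m,n}=\sum_{m<k\le n}\alpha_k^2,
\]
\begin{equation}\label{eq:Theta}
\Theta_n=\min_{0\le m<n}\Big(\frac{c_n}{A_{m,n}}+B_{m,n}\Big),\qquad Q_n=q_nc_n .
\end{equation}
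Our contributions, all for admissible schedules, are the following.

$\bullet$ \textit{The exact condition.} Under \eqref{eq:noise}, each of the three methods has $\E f(x_n)\to f^*$ on all smooth quasar-convex problems if and only if $\Theta_n\to0$. Otherwise even convergence in probability fails, for a star-convex function on $\R^2$ and suitable unbounded, history-dependent noise. If $q_k$ is nonincreasing, the condition is $Q_n\to0$. Thus for vSGD with nonincreasing learning rates, \eqref{eq:XY} is necessary and sufficient.

$\bullet$ \textit{Sharp rates for finite sums.} For the power laws \eqref{eq:power} with $a-b\le1/2$, the worst-case gap at time $n$ has order $\sqrt{Q_n}$. The lower bound needs only \eqref{eq:sum} with $S=4$, $d=5$ and bounded additive i.i.d.\ noise. If $3a<1+b$, a single problem of this kind has $\sup_n\E f(x_n)=\infty$.

$\bullet$ \textit{The effect of damping.} Constant damping gives the same convergence condition as vSGD. Vanishing damping does not. For effective steps of order $k^{-g}$ with $0<g\le1/3$, vSGD can fail, whereas mSGD and NaSGD with a suitable vanishing damping converge on the whole class.

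Sections \ref{sec:v} and \ref{sec:m} prove sufficiency for vSGD and for the momentum methods. Section \ref{sec:nec} proves necessity, and Section \ref{sec:sum} treats finite sums. We normalize $x^*=0$ and $f^*=0$, so that $\|\nabla f\|^2\le2Lf$. The letters $C,c$ denote positive constants that may change from line to line, and $\E_k=\E[\,\cdot\,|\mathcal F_{k-1}]$.

\section{Convergence for vSGD}\label{sec:v}

We begin with a lemma on sequences that serves all three methods. Note that $\alpha_k^2=\gamma_kq_k$. Admissibility gives $\gamma_k\to0$ and $\sum\gamma_k=\infty$, hence $c_n=o(A_{0,n})$. Since $c_n-c_m\le A_{m,n}\sup_{k>m}\gamma_k$, it follows that
\begin{equation}\label{eq:window}
\text{if $m=m(n)$ and $A_{m,n}=O(c_n)$, then $m\to\infty$ and $c_m\sim c_n$.}
\end{equation}

\begin{lemma}\label{lem:seq}
Let the schedule be admissible.

(a) If $e_k\ge0$ satisfy $\sum_{k\le n}\gamma_ke_{k-1}\le Kc_n$ and $e_n\le K(e_m+B_{m,n})$ for all $0\le m<n$, with $K\ge1$, then $e_n\le K^2\Theta_n$.

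(b) If $\sum\alpha_k^2<\infty$, or if $Q_n\to0$, then $\Theta_n\to0$.

(c) If $q_k$ is nonincreasing, then $\Theta_n\ge2\sqrt{Q_n}$.

(d) For \eqref{eq:power} with $a-b\le1/2$, we have $\Theta_n\le C\sqrt{Q_n}$.
\end{lemma}

\begin{proof}
(a) Average the inequalities $e_n\le K(e_{k-1}+B_{m,n})$ over $m<k\le n$ with weights $\gamma_k$.

(b) In the first case fix $m$, let $n\to\infty$, and then let $m\to\infty$. In the second case fix $\delta>0$, and take the largest $m$ with $A_{m,n}\ge c_n/\delta$. Then \eqref{eq:window} applies, and $B_{m,n}\le A_{m,n}c_m^{-1}\sup_{k>m}Q_k\to0$. Hence $\limsup\Theta_n\le\delta$.

(c) Use $B_{m,n}\ge q_nA_{m,n}$.

(d) Here $cn\gamma_n^2\le c_n\le Cn\gamma_n^2\log n$ for $n\ge2$, and $nq_n\asymp n^{1-a-b}$. So the choice $n-m=\lceil\gamma_n^{-1}\sqrt{c_n/q_n}\rceil$ has $m\sim n$. It gives $A_{m,n}\sim\sqrt{c_n/q_n}$ and $B_{m,n}\sim\sqrt{Q_n}$.
\end{proof}

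The next theorem uses the same two one-step inequalities as \cite[Theorem 2]{XY}. We combine them through Lemma \ref{lem:seq} to get the form that will prove to be sharp.

\begin{theorem}\label{thm:v}
Let $f$ be $L$-smooth and $\nu$-quasar-convex, let \eqref{eq:noise} hold, and let the schedule be admissible. Then vSGD satisfies
\[
\E f(x_n)-f^*\le C\,\Theta_n ,
\]
where $C$ depends only on $L,\nu,M,V,\|x_0-x^*\|$ and the schedule.
\end{theorem}

\begin{proof}
For large $k$, \eqref{eq:noise} and \eqref{eq:star} give
\begin{equation}\label{eq:Wv}
\begin{split}
\E_k\|x_k\|^2&\le\|x_{k-1}\|^2-\big(2\nu\alpha_k-2L(1+V)\alpha_k^2\big)f(x_{k-1})+M\alpha_k^2\\
&\le\|x_{k-1}\|^2-\nu\alpha_kf(x_{k-1})+M\alpha_k^2,
\end{split}
\end{equation}
and smoothness gives $\E_kf(x_k)\le f(x_{k-1})+LM\alpha_k^2/2$. The finitely many earlier iterates have second moments bounded in terms of the listed quantities. So Lemma \ref{lem:seq}(a) applies to $e_k=\E f(x_k)$.
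\end{proof}

\section{Convergence of mSGD and NaSGD}\label{sec:m}

We use the moving average form of momentum methods; see for example \cite{SGD21}. Put
\[
\Pi_{k,i}=\prod_{l=k+1}^i(1-q_l),\qquad\lambda_k=\sum_{i>k}\alpha_i\Pi_{k,i},\qquad u_k=x_k+\lambda_kv_k ,
\]
and let $\tilde\gamma_k=\alpha_k(\alpha_k+\lambda_k)$ and $\beta_k=\alpha_k/(\alpha_k+\lambda_k)$.

\begin{lemma}\label{lem:ima}
Under \eqref{eq:adm} we have $\lambda_k\sim1/\mu_k$, $\lambda_k-\lambda_{k-1}=o(\alpha_k)$, $\tilde\gamma_k\sim\gamma_k$ and $\beta_k\sim q_k$. Both mSGD and NaSGD satisfy
\begin{equation}\label{eq:ima}
u_k=u_{k-1}-\tilde\gamma_k\big(\nabla f(y_{k-1})-\xi_k\big),\qquad x_k=(1-\beta_k)x_{k-1}+\beta_ku_k,\qquad y_k\in[x_k,u_k].
\end{equation}
\end{lemma}

\begin{proof}
As $i\to\infty$, uniformly in $k<i$,
\[
\frac{\Pi_{k,i-1}}{\mu_{i-1}}-\frac{\Pi_{k,i}}{\mu_i}=\Pi_{k,i-1}\Big(\alpha_i+\frac1{\mu_{i-1}}-\frac1{\mu_i}\Big)=(1+o(1))\,\alpha_i\Pi_{k,i}.
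\]
Thus $\Pi_{k,i}/\mu_i$ eventually decreases in $i$, and $\lambda_k<\infty$. The limit of $\Pi_{k,i}/\mu_i$ is zero, because $\alpha_i\Pi_{k,i}=q_i\Pi_{k,i}/\mu_i$ and $\sum q_i=\infty$. Summing over $i$ gives $\lambda_k\sim1/\mu_k$. The other asymptotic relations, and the two recursions in \eqref{eq:ima}, follow from $\lambda_{k-1}=(1-q_k)(\alpha_k+\lambda_k)$. For NaSGD the same identity gives $y_k=x_k+\beta_{k+1}(u_k-x_k)$.
\end{proof}

Formula \eqref{eq:ima} also describes vSGD, with $u_k=y_k=x_k$, $\tilde\gamma_k=\alpha_k$ and $\beta_k=1$. For all three methods it implies
\begin{equation}\label{eq:lag}
d_k:=u_k-x_k=(1-\beta_k)(d_{k-1}+u_k-u_{k-1}),\qquad x_k,y_k\in\operatorname{conv}\{x_m,u_m,\dots,u_k\}\quad(k\ge m).
\end{equation}

\begin{theorem}\label{thm:m}
Let $f$ be $L$-smooth and $\nu$-quasar-convex, and let \eqref{eq:noise} and \eqref{eq:adm} hold. Then mSGD and NaSGD satisfy
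\[
\E f(x_n)-f^*+\tfrac12\E\|v_n\|^2\le C\,\Theta_n ,
\]
where $C$ depends only on $L,\nu,M,V,\|x_0-x^*\|,\|v_0\|$ and the schedule.
\end{theorem}

\begin{proof}
Let $H_k=f(x_k)+\|v_k\|^2/2$. For large $k$ write $v=v_{k-1}$, $G=\nabla f(x_{k-1})$ and $J=M+\|v\|^2+\|G\|^2$, so that $J\le M+CH_{k-1}$. Since $\|\nabla f(y_{k-1})-G\|\le L\alpha_k\|v\|$, expanding \eqref{eq:m} gives
\begin{align}
\E_kf(x_k)&\le f(x_{k-1})+\alpha_k\ip Gv+C\alpha_k^2J,\label{eq:f}\\
\E_kH_k&\le H_{k-1}-q_k\|v\|^2+C\alpha_k^2J.\label{eq:H}
\end{align}

For the second hypothesis of Lemma \ref{lem:seq}(a) we use the perturbed energy of \cite{XY},
\[
\tilde H_k=H_k+\zeta\mu_k\ip{v_k}{\nabla f(x_k)} .
\]
For small $\zeta>0$ we have $H_k/2\le\tilde H_k\le2H_k$. Moreover $\ip{v_k}{\nabla f(x_k)}\le\ip{v_k}G+L\alpha_k\|v_k\|^2$ and $0\le\mu_{k-1}-\mu_k\le q_k$. By Young's inequality,
\[
\E_k\,\mu_k\ip{v_k}{\nabla f(x_k)}\le\mu_{k-1}\ip vG+q_k\big(C\|v\|^2-\tfrac12\|G\|^2\big)+C\alpha_k^2J .
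\]
Fix $\zeta$ small. As $\alpha_k^2=o(q_k)$, this and \eqref{eq:H} yield $\E_k\tilde H_k\le\tilde H_{k-1}+CM\alpha_k^2$ for large $k$.

For the first hypothesis, note that $u_{k-1}=y_{k-1}+(\lambda_k+O(\alpha_k))v$ and $\alpha_k+\alpha_k\lambda_k=O(\gamma_k)$. Applying \eqref{eq:star} at $y_{k-1}$, we get
\[
\ip{\nabla f(y_{k-1})}{u_{k-1}}\ge\nu f(x_{k-1})+\lambda_k\ip Gv-C\gamma_kH_{k-1}.
\]
Since $\tilde\gamma_k\lambda_k=\alpha_k\lambda_k^2+O(\gamma_k^2)$, it follows that
\[
\tfrac12\E_k\|u_k\|^2\le\tfrac12\|u_{k-1}\|^2-\nu\tilde\gamma_kf(x_{k-1})-\alpha_k\lambda_k^2\ip Gv+C\gamma_k^2(M+H_{k-1}).
\]
Add $\lambda_k^2$ times each of \eqref{eq:f} and \eqref{eq:H}. The terms in $\ip Gv$ cancel, while $\lambda_k^2q_k\sim\gamma_k$ and $\lambda_k^2-\lambda_{k-1}^2=o(\gamma_k)$. Hence $W_k=\frac12\|u_k\|^2+\lambda_k^2(f(x_k)+H_k)$ satisfies, for large $k$,
\begin{equation}\label{eq:Wm}
\E_kW_k\le W_{k-1}-\tfrac\nu2\gamma_kH_{k-1}+CM\gamma_k^2 .
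\end{equation}
The initial steps only affect the constants, and Lemma \ref{lem:seq}(a) applies to $e_k=\E H_k$.
\end{proof}

\begin{remark}\label{rem:bdd}
By \eqref{eq:Wv} and \eqref{eq:Wm}, the time averaged gap $A_{0,n}^{-1}\sum_{k\le n}\gamma_k\E f(x_{k-1})$ tends to zero for every admissible schedule. Taking $M=0$ shows that $x_k$, $u_k$ and $v_k$ remain bounded once the noise is switched off.
\end{remark}

\section{Necessity of the learning rate condition}\label{sec:nec}

Noise can carry the iterate along the set of minimizers to a distance $R=\sqrt{c_n}$ from $x^*$. At that distance, star-convexity allows a plateau of constant height whose slope is only of order $1/R$. An iterate that lands on it stays there while the effective steps add up to order $R^2$. The next lemma shows that when $\Theta_n\not\to0$, a final window of this length contains enough variance for the landing.

\begin{lemma}\label{lem:win}
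Let the schedule be admissible, and let $\Theta_n>3\delta$ for infinitely many $n$, where $0<\delta<1$. Then $\sum\alpha_k^2=\infty$. As $n\to\infty$ through these values, there are $l<m<n$ with $l\to\infty$ and
\[
B_{m,n}\ge\delta,\qquad A_{m,n}\le c_n/\delta,\qquad A_{l,m}\ge c_n,\qquad c_l\sim c_n,\qquad\mu_n^2c_n\to\infty .
\]
\end{lemma}

\begin{proof}
The first claim is Lemma \ref{lem:seq}(b). Take the largest $m$ with $B_{m,n}\ge\delta$. Then $m\to\infty$ and eventually $B_{m,n}\le2\delta$, so $A_{m,n}\le c_n/\delta$. Take the largest $l$ with $A_{l,m}\ge c_n$, and apply \eqref{eq:window}. Finally, $\delta\le B_{m,n}\le\mu_m^2(c_n-c_m)$ gives $\mu_m^{-2}=o(c_n)$, and
\[
\mu_n^{-2}-\mu_m^{-2}\le2\sum_{m<k\le n}\mu_k^{-1}(\mu_k^{-1}-\mu_{k-1}^{-1})=o(A_{m,n})=o(c_n).\qedhere
\]
\end{proof}

Our examples rest on the following observation, close to those in \cite{LV}. A $C^1$ function that vanishes at $0$ together with its gradient is nonnegative and star-convex as soon as $f(tx)/t$ is nondecreasing in $t>0$ for each $x$. This monotonicity is equivalent to $\ip{\nabla f(x)}x\ge f(x)$ for all $x$.

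We also use rare jumps, a familiar device for processes with bounded moments \cite{PR}. Let $\zeta_k$ be $\mathcal F_{k-1}$-measurable nonzero vectors, and let $p_k\in[0,1]$ be numbers with $p_k\|\zeta_k\|^2\le1$. An \emph{attempt} on a finite interval of steps sets $\xi_k=\pm\zeta_k$ with probability $p_k/2$ each, and $\xi_k=0$ otherwise. After the first jump it sets $\xi_k=0$. This noise obeys \eqref{eq:noise} with $M=1$ and $V=0$. The attempt \emph{succeeds} if a jump with the plus sign occurs, which has probability at least $(1-\exp(-\sum p_k))/2$.

\begin{theorem}\label{thm:iff}
Fix one of vSGD, mSGD and NaSGD, and an admissible schedule. The following are equivalent.

(i) $\Theta_n\to0$.

(ii) $\E f(x_n)\to f^*$ for every smooth quasar-convex $f$ on any $\R^d$, every initial value, and every noise satisfying \eqref{eq:noise}.

(iii) $f(x_n)\to f^*$ in probability for every smooth star-convex $f$ on $\R^2$, with $x_0=x^*$ and $v_0=0$, and every noise satisfying \eqref{eq:noise} with $M=1$, $V=0$.

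If $\alpha_k\mu_k$ is nonincreasing, they are also equivalent to
\begin{equation}\label{eq:Q}
\alpha_n\mu_n\sum_{k=1}^n\Big(\frac{\alpha_k}{\mu_k}\Big)^2\to0 .
\end{equation}
\end{theorem}

\begin{proof}
Theorems \ref{thm:v} and \ref{thm:m} give (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is Markov's inequality. The last assertion follows from Lemma \ref{lem:seq}(b,c).

Suppose that (i) fails, and take $\delta$ as in Lemma \ref{lem:win}. We construct $f=\sum_j\phi_j$, times $n_j$, and the noise on each interval $(n_{j-1},n_j]$ by induction. Every $\xi_k$ will take finitely many values. To start, choose $n_0$ with $\alpha_k\mu_1\le1/8$ for $k>n_0$, and use no noise until then.

\emph{The function of stage $j$.} Let $(r,t)$ be Cartesian coordinates whose $r$-axis has polar angle $2^{-j}$. Let $e_t$ be the unit vector of the $t$-axis, and put $\varepsilon_j=2^{-j-4}$. For a large $n=n_j$ from Lemma \ref{lem:win}, to be fixed after Step 1, put $R=\sqrt{c_n}$ and $\ell=1/(40\mu_m)=o(R)$. Define
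\[
\phi_j(r,t)=\eta\,\frac rR\,\psi_0\Big(\frac rR\Big)\,g\Big(\frac{Rt}r\Big).
\]
Here $\eta$ is a small absolute multiple of $\delta$. The fixed function $\psi_0\in C^\infty$ is nondecreasing, vanishes on $(-\infty,1/4]$ and equals $1$ on $[1/2,\infty)$. The function $g\in C^\infty$ takes values in $[0,1]$ and is supported in $[0,2\varepsilon_jR]$. It increases on $[0,\ell]$, equals $1$ on $[\ell,\varepsilon_jR]$, and has $|g'|\le C/\ell$ and $|g''|\le C/\ell^2$.

The ratio $\phi_j(sx)/s$ is nondecreasing in $s>0$, so $\phi_j$ is star-convex. Differentiation gives $\|\nabla\phi_j\|\le C\mu_1$ and $\|\nabla^2\phi_j\|\le C\mu_1^2$. The support lies in $\{r\ge R/4,\ 0\le t\le2\varepsilon_jr\}$. For different $j$ these sets are disjoint, and they will recede to infinity. So $f$ will be smooth and star-convex. The functions $\phi_1,\dots,\phi_j$ and their gradients vanish on the half-plane $\mathcal H=\{t\le0\}$.

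We now make three attempts. Outside them, and after a failed one, the noise is zero for the rest of the stage.

\emph{Step 1: leaving the earlier plateaus.} Run the method on $\phi_1+\dots+\phi_{j-1}$. By Remark \ref{rem:bdd}, the noiseless continuations of the finitely many states at time $n_{j-1}$ are bounded. Make an attempt with $\zeta_k=-Ke_t/\alpha_k$ and $p_k=\alpha_k^2/K^2$, where $K$ is large compared with this bound and with $\sup\|\nabla f\|$.

For vSGD a success lands in $\mathcal H$. For the momentum methods it gives $\ip{v_k}{e_t}\le-K/2$. Follow the subsequent steps until their learning rates first sum to at least $1/(8\mu_1)$. This sum is at most $1/(4\mu_1)$, so for large $K$ we have $\ip v{e_t}\le-K/4$ throughout. At the end $x,u\in\mathcal H$, and they remain there by \eqref{eq:lag}. Since $\sum\alpha_k^2=\infty$, we can make the attempt long enough that $x_{k_0},u_{k_0}\in\mathcal H$ with probability at least $1/3$, at some deterministic time $k_0$.

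Only now do we choose $n=n_j$. We require $l>k_0$, and that all $x_k,y_k,u_k$ with $k\le k_0$ have norm below $R/4$. Adding $\phi_j$ then changes nothing up to time $k_0$. For the same reason, later stages will not affect this one. The estimates below hold when $n$ is large enough.

\emph{Step 2: moving out.} On $(k_0,l]$ make an attempt with $\zeta_k=((R,0)-u_{k-1})/\tilde\gamma_k$ and $p_k=\tilde\gamma_k^2/(4R^2)$. Here $\sum p_k\ge1/5$, because $c_l\sim R^2\to\infty$. After a success $u_k=(R,0)$, and the iterates stay in $\mathcal H$. On $(l,m]$ we have $\beta_k\ge\gamma_k\mu_m^2/2$, so \eqref{eq:lag} gives
\[
\|d_m\|\le2R\exp(-\mu_m^2R^2/2)=o(1/\mu_m).
\]
From time $m$ until the next jump, $\|d_k\|$ does not increase. For the momentum methods $v_k=d_k/\lambda_k=o(1)$ during this period.

\emph{Step 3: landing.} Let $n'$ be the largest index with $\sum_{n'<k\le n}\alpha_k\ge1/(8\mu_m)$. For $k>m$ we have $\alpha_k\le\gamma_k\mu_m$. Hence $n'>m$ and $B_{n',n}=o(1)$. On $(m,n']$ make an attempt with $\zeta_k=e_t/\alpha_k$ and $p_k=\alpha_k^2$, so that $\sum p_k\ge\delta/2$.

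On the box $\{|r-R|\le R/2,\ |t|\le\varepsilon_jR/2\}$ we have
\[
|\partial_r\phi_j|\le C\eta/R,\qquad0\le\partial_t\phi_j\le C\eta\mu_m,
\]
and on the part of the box with $t\ge2\ell$ we have $\partial_t\phi_j=0$ and $\phi_j\ge\eta/2$. Suppose that the attempt succeeds. We show by induction, using \eqref{eq:lag}, that $x_k,y_k,u_k$ stay in the box until time $n$.

The $r$-component of $u$ moves by at most $C\eta A_{m,n}/R\le R/2$. Its $t$-component jumps to at most $2/\mu_n=o(R)$ and does not increase afterwards. It remains to bound $t$ from below. For vSGD the jump gives $t=1\ge2\ell$, and $t$ then stays constant. For the momentum methods the jump gives $\ip v{e_t}\ge0.9$. Until the subsequent learning rates first sum to $1/(8\mu_m)$, we have $\ip v{e_t}\ge0.9\cdot\frac34-C\eta\ge\frac12$. At that moment, which is no later than $n$,
\[
t\ge\frac1{16\mu_m}-o\Big(\frac1{\mu_m}\Big)\ge2\ell .
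\]
From then on $\partial_t\phi_j=0$ and $\ip v{e_t}>0$, so $t$ keeps increasing. This completes the induction, and shows that $f(x_n)\ge\eta/2$.

Multiplying the three conditional probabilities, we obtain for every $j$
\[
\Prob\big(f(x_{n_j})\ge\eta/2\big)\ge\tfrac1{12}(1-e^{-1/5})(1-e^{-\delta/2}).
\]
Thus (iii) fails.
\end{proof}

\begin{corollary}\label{cor:power}
For admissible power laws \eqref{eq:power}, statements (ii) and (iii) of Theorem \ref{thm:iff} hold if and only if $3a>1+b$.
\end{corollary}

\begin{proof}
If $a-b<1/2$, then $Q_n\asymp n^{1+b-3a}$. Otherwise $Q_n\to0$ and $3a-b\ge3/2$.
\end{proof}

\section{Sharp rates for finite sums}\label{sec:sum}

The noise in Section \ref{sec:nec} is unbounded and adapts to the iterates. We now show that ordinary sampling produces the same exponent. Write points of $\R^5$ as $(p,z,w)$ with $p\in\R^3$. Let $\xi^{(1)},\dots,\xi^{(4)}$ have $z=w=0$ and $p$-components
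\[
(1,1,1),\quad(1,-1,-1),\quad(-1,1,-1),\quad(-1,-1,1),
\]
and put
\begin{equation}\label{eq:four}
f_i(x)=f(x)-\ip{\xi^{(i)}}x,\qquad i=1,\dots,4 .
\end{equation}
Then $\xi_k$ is i.i.d., and its $p$-component has mean zero and identity covariance. So \eqref{eq:noise} holds with $M=3$ and $V=0$.

The iterate can no longer jump onto a plateau. Instead it climbs a staircase in the noiseless direction $z$, driven by the fluctuations of $p$. This is the principle of a Brownian ratchet \cite{Rei}, which we have to make compatible with star-convexity. By Remark \ref{rem:bdd} the expected gap is small most of the time, so the climb must also start at the right step. The coordinate $w$ provides a clock for this purpose.

Throughout the section we fix one of the three methods and an admissible power law \eqref{eq:power} with $a-b\le1/2$.

\subsection{A star-convex ratchet}

For $z>0$ let $\sigma(z)=z/(1+z)$ and $\omega(z)=72(z+\log z)$, so that $\omega'=72/\sigma$. Define
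\[
\Phi(z,\theta)=\int_0^z\sigma(s)\,ds+\frac{\sigma(z)^2}{72}\big(8\cos\omega(z)\cos\theta-\sin2\omega(z)\big),
\]
and set $\Phi=\sigma=0$ for $z\le0$.

\begin{lemma}\label{lem:Phi}
The gradient of $\Phi$ is bounded and Lipschitz on $\R^2$. For $z>0$,
\[
\tfrac38z\sigma\le\Phi\le2z\sigma,\qquad|\partial_z\Phi|\le12\sigma,\qquad z|\partial_z\Phi|\le32\Phi .
\]
Moreover, $\partial_z\Phi\le-\sigma/2$ in each of the two cases
\begin{equation}\label{eq:forward}
|\sin\omega|\le\tfrac1{40},\qquad\text{or}\qquad\sin\omega\cos\theta\ge\tfrac12|\sin\omega| .
\end{equation}
\end{lemma}

\begin{proof}
By concavity the integral lies between $z\sigma/2$ and $z\sigma$. The other term is at most $\sigma^2/8\le z\sigma/8$ in modulus. Since $0\le\sigma'\le1$,
\[
\partial_z\Phi=\sigma\big(-1+4\sin^2\omega-8\sin\omega\cos\theta+E\big),\qquad|E|\le\tfrac14 .
\]
All the inequalities follow. In the second derivatives, each factor $\omega'$ is offset by a factor $\sigma$, so they are bounded on $z>0$. Finally $\nabla\Phi\to0$ as $z\downarrow0$.
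\end{proof}

Fix $\chi_0\in C^\infty$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. Fix a nondecreasing $\psi\in C^\infty$ that vanishes on $[0,1/2]$, satisfies $\psi(s)=s$ on $[1,4]$, and is constant on $[5,\infty)$. For stage $j$, let $e=(\cos2^{-j},\sin2^{-j},0)$, $e^\perp=(-\sin2^{-j},\cos2^{-j},0)$ and $\varepsilon_j=2^{-j-4}$.

Let $\eta,\kappa\in(0,1/4)$ and $N\ge\varepsilon_j^{-2}$. For $X=(P,z)\in\R^4$ put $\rho=(P_1^2+P_2^2)^{1/2}$, $s=\rho/N$, $\theta(X)=\kappa NP_3/\rho$, and
\begin{equation}\label{eq:F}
F(X)=\eta\,\chi_0\Big(\frac{\ip P{e^\perp}}{\varepsilon_j\rho}\Big)\chi_0\Big(\frac{P_3}\rho\Big)\chi_0\Big(\frac z\rho\Big)\;s\,\psi(s)^{32}\;\Phi\Big(\frac{z\psi(s)}s,\theta(X)\Big).
\end{equation}

\begin{lemma}\label{lem:F}
$F$ is star-convex and $C$-smooth, for an absolute constant $C$. Its gradient vanishes on $\{z=0\}$. The supports for different $j$ are disjoint, whatever the values of $N$.
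\end{lemma}

\begin{proof}
The three cutoffs, $\theta$ and $z/s$ are constant along rays. By Lemma \ref{lem:Phi}, $\tau\mapsto\tau^{32}\Phi(z'\tau,\theta)$ is nondecreasing on $\tau\ge0$ for every $z'$. Hence $F(tX)/t$ is nondecreasing in $t>0$.

Write $F(X)=\eta\,\mathsf a(X/N)\,\Phi(N\mathsf b(X/N))$, where $\mathsf a$ and $\mathsf b$ do not depend on $N$. On the support of $\mathsf a$ we have $s\ge1/2$ and
\[
\|D^i\mathsf a\|\le C\varepsilon_j^{-i}s^{1-i},\qquad\|D^i\mathsf b\|\le Cs^{-i}\qquad(i=0,1,2).
\]
In particular $\Phi(N\mathsf b)\le CN$. The product rule now bounds $\|\nabla^2F\|$ by $C(1+\varepsilon_j^{-2}/N)$ off the hyperplane $z=0$, and $F\in C^1$. The remaining claims are immediate from \eqref{eq:F}.
\end{proof}

For a horizon $n$ we choose the scales
\[
R=\sqrt{c_n},\qquad\ell=\sqrt{\gamma_n}/\mu_n,\qquad N=R/\ell,\qquad\phi_j(p,z)=\gamma_nF\big((p,z)/\ell\big).
\]
Then $\phi_j$ is star-convex and $C\mu_1^2$-smooth, and $\gamma_nN=\sqrt{Q_n}$. Capital letters $X_k,Y_k,U_k$ will denote the $(p,z)$-components of $x_k,y_k,u_k$ divided by $\ell$. On $\phi_j$, the recursion \eqref{eq:ima} becomes
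\begin{equation}\label{eq:scaled}
U_k=U_{k-1}-h_k\nabla F(Y_{k-1})+r_k\xi_k,\qquad h_k=\tilde\gamma_k\mu_n^2,\quad r_k=\tilde\gamma_k/\ell .
\end{equation}
The \emph{duration} of an interval of steps is the sum of its $h_k$. Let $m$ be the largest index for which $(m,n]$ has duration at least $\kappa N$. As in Lemma \ref{lem:seq}(d), $c\,nq_n\le N^2\le Cnq_n\log n$. So $N$ grows polynomially in $n$, and $N/q_n=o(n)$. Therefore $m\sim n$, and uniformly for $m\le k\le n$,
\[
h_k\sim q_n\to0,\qquad r_k^2\sim h_k,\qquad\beta_k\ge h_k/2 .
\]

\begin{lemma}[The climb]\label{lem:climb}
There are absolute constants $\eta,\kappa,c_*,p_0>0$ with the following property, for each $j$ and all sufficiently large $n$. Suppose that the $P$-components of $X_m$ and $U_m$ are within $\varepsilon_jN/10$ of $2Ne$. Suppose that the $z$-component $Z_m$ of $U_m$ lies in $[n^{-11},1]$, and that the $z$-component of $X_m$ lies in $[0,Z_m]$. Then, with probability at least $p_0$, all of $X_k,Y_k,U_k$ for $m\le k\le n$ lie in the convex set
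\[
\Omega=\{\|P-2Ne\|\le N,\ |\ip P{e^\perp}|\le\varepsilon_jN,\ |z|\le\kappa N\},
\]
and $F(X_n)\ge c_*N$.
\end{lemma}

\begin{proof}
In this proof $C$ does not depend on $\eta,\kappa,j,n$. We first choose $\eta$ small, then $\kappa$ small, and then $n$ large.

On $\Omega$ we have $1\le s\le3$ and $F=\eta s^{33}\Phi(z,\theta)$, which depends on $(P_1,P_2)$ only through $\rho$. Hence, on $\Omega$,
\begin{equation}\label{eq:Omega}
\tfrac\kappa3\le\|\nabla\theta\|\le2\kappa,\quad\|\nabla^2\theta\|\le\frac CN,\quad\|\nabla_PF\|\le C\eta\kappa,\quad|\ip{\nabla_PF}{e^\perp}|\le C\eta\kappa\varepsilon_j .
\end{equation}

\emph{Step 1: the iterates stay in $\Omega$.} Let $Z_k$ and $\hat Z_k$ be the $z$-components of $U_k$ and $Y_k$. Let $\Delta_k$ be the modulus of the $z$-component of $U_k-X_k$, divided by $\sigma(Z_k)$. Then $\Delta_m\le2$ and $|\hat Z_k-Z_k|\le\Delta_k\sigma(Z_k)$.

Suppose that $Y_{k-1}\in\Omega$, $Z_{k-1}>0$ and $\Delta_{k-1}\le2$. Since $\sigma$ is $1$-Lipschitz, $\sigma(\hat Z_{k-1})\le3\sigma(Z_{k-1})$. Lemma \ref{lem:Phi} and \eqref{eq:lag} give
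\begin{equation}\label{eq:Z}
|Z_k-Z_{k-1}|\le C\eta h_k\sigma(Z_{k-1}),\qquad\Delta_k\le(1-h_k/2)\Delta_{k-1}+C\eta h_k .
\end{equation}
For small $\eta$ it follows that $Z_k>0$ and $\Delta_k\le2$.

Let $\mathcal M_k=\sum_{m<i\le k}r_i\xi_i$ and $\mathcal G=\{\max_{m\le k\le n}\|\mathcal M_k\|\le\varepsilon_jN/10\}$. As $\E\|\mathcal M_n\|^2\le CN$, Doob's inequality gives $\Prob(\mathcal G)\to1$. While the iterates are in $\Omega$, \eqref{eq:Omega} bounds the accumulated drift of $P$ by $N/10$, and its component along $e^\perp$ by $\varepsilon_jN/10$. Also \eqref{eq:Z} gives $Z_k\le\kappa N$. By induction and \eqref{eq:lag}, on $\mathcal G$ all the iterates lie in $\Omega$ and \eqref{eq:Z} holds. We work on $\mathcal G$ from now on.

\emph{Step 2: the ratchet does not slip.} By \eqref{eq:Z}, $\omega(Z_k)$ changes by at most $C\eta h_k$ per step. After an initial interval of duration $2\log(1/\eta)$, we have $\Delta_k\le C\eta$. So for small $\eta$ and all later $k$,
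\begin{equation}\label{eq:close}
|\omega(Z_k)-\omega(Z_{k-1})|\le\tfrac1{80},\qquad|\omega(\hat Z_{k-1})-\omega(Z_{k-1})|\le\tfrac1{80}.
\end{equation}
Put $I_k=\lfloor\omega(Z_k)/\pi\rfloor$. At the end of the initial interval, $I_k\ge-C\log n$.

After that interval $I_k$ is nondecreasing. Indeed, if $I_k<I_{k-1}$, then \eqref{eq:close} gives $|\sin\omega(\hat Z_{k-1})|\le1/40$. Lemma \ref{lem:Phi} then forces $Z_k>Z_{k-1}$, a contradiction.

Suppose next that $I_{k-1}=i$ and
\begin{equation}\label{eq:phase}
(-1)^i\cos\theta(Y_{k-1})\ge\tfrac12 .
\end{equation}
By \eqref{eq:close}, one of the cases in \eqref{eq:forward} holds at $Y_{k-1}$. Hence $Z_k-Z_{k-1}\ge\eta h_k\sigma(\hat Z_{k-1})/2$, and so $\omega(Z_k)-\omega(Z_{k-1})\ge\eta h_k$. Therefore $I_k$ cannot remain equal to $i$ throughout an interval of duration $4/\eta$ on which \eqref{eq:phase} holds.

\emph{Step 3: the ratchet advances at a positive rate.} Cut the second half of $(m,n]$ into consecutive blocks $(k_0,k_2]$, discarding a remainder. Each block consists of a part $(k_0,k_1]$ with duration in $[\kappa^{-2},\kappa^{-2}+1]$ and a part $(k_1,k_2]$ with duration in $[4/\eta,4/\eta+1]$. The number of blocks is $\mathcal B\ge c(\eta,\kappa)N$.

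Fix a block. On the $\mathcal F_{k_0}$-measurable event $\{U_{k_0}\in\Omega,\ Z_{k_0}>0\}$, which contains $\mathcal G$, put $i=I_{k_0}$ and
\[
\theta^*=\theta(U_{k_0})+\ip{\nabla\theta(U_{k_0})}{\mathcal M_{k_1}-\mathcal M_{k_0}} .
\]
Given $\mathcal F_{k_0}$, the second term is a sum of independent centered variables, each of size $o(1)$. By \eqref{eq:Omega} its variance lies in $[1/10,5]$. The Berry--Esseen theorem shows that $\theta^*$ is within $1/2$ of $\pi i+2\pi\mathbb Z$ with conditional probability at least $4p_0$, for an absolute $p_0>0$.

We compare $\theta^*$ with $\theta(Y_k)$ for $k_1\le k\le k_2$. Superscripts $P$ denote $P$-components. By \eqref{eq:Omega},
\[
|\theta(U_{k_1})-\theta^*|\le2\kappa\cdot C\eta\kappa\cdot(\kappa^{-2}+1)+C\|U^P_{k_1}-U^P_{k_0}\|^2/N .
\]
For small $\eta$ this is at most $1/4$, except with probability $o(1)$. By \eqref{eq:lag},
\begin{equation}\label{eq:hold}
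|\theta(Y_k)-\theta(U_{k_1})|\le2\kappa\max\Big(\|U^P_{k_1}-X^P_{k_1}\|,\ \max_{k_1\le k'\le k_2}\|U^P_{k'}-U^P_{k_1}\|\Big).
\end{equation}
The last maximum has second moment at most $C/\eta^2$ on $\mathcal G$, by \eqref{eq:Omega} and Doob's inequality. To bound $U^P_{k_1}-X^P_{k_1}$, unroll the recursion in \eqref{eq:lag} back to time $m$. The initial value contributes at most $Ne^{-c\kappa N}$. Since
\[
\sum_{m<k\le k_1}h_k\prod_{l=k}^{k_1}(1-\beta_l)\le2,
\]
the drift contributes at most $C$, and the noise has second moment at most $C$. By Chebyshev's inequality, the right side of \eqref{eq:hold} exceeds $1/4$ on $\mathcal G$ with probability at most $C\kappa^2/\eta^2$. Choose $\kappa$ so that this is at most $p_0$.

Now $\frac12+\frac14+\frac14<\frac\pi3$. So, with probability at least $2p_0$, the event $\mathcal G$ occurs and \eqref{eq:phase} holds throughout $(k_1,k_2]$. By Step 2 we then have $I_{k_2}>I_{k_0}$. The number of such blocks is at most $\mathcal B$ and has mean at least $2p_0\mathcal B$. It is therefore at least $p_0\mathcal B$ with probability at least $p_0$.

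In that case $\omega(Z_n)\ge\pi p_0\mathcal B-C\log n$, so $Z_n\ge c(\eta,\kappa)N$. The $z$-component of $X_n$ is at least $Z_n-2$, and the lower bound in Lemma \ref{lem:Phi} gives $F(X_n)\ge c_*N$.
\end{proof}

\subsection{A convex clock}

\begin{lemma}\label{lem:clock}
There are a smooth convex function $\Gamma\ge0$ on $\R$ with $\Gamma(0)=0$, and an initial point, with the following property. Run the method on $\Gamma$ from rest and without noise, and let $w_k$ be the point at which step $k$ evaluates the gradient. Then $w_k\downarrow0$, and
\[
w_k-w_{k+1}\ge ck^{-3},\qquad w\Gamma'(w)-\Gamma(w)\ge ck^{-6}\quad\text{for }w\ge w_{k+1}.
\]
\end{lemma}

\begin{proof}
First run the method with the prescribed gradient values $g_k=k^{-2}$. For the momentum methods, induction gives $-v_k\ge\min(\alpha_1,1/\mu_1)\,g_k$. The gap $w_k-w_{k+1}$ equals
\[
\alpha_kg_k\ \text{ (vSGD)},\qquad\alpha_k|v_k|\ \text{ (mSGD)},\qquad\alpha_k^2g_k+\alpha_{k+1}(1-q_{k+1})|v_k|\ \text{ (NaSGD)}.
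\]
In each case it is at least $c\alpha_kg_k\ge ck^{-3}$. Since $\sum\tilde\gamma_kg_k<\infty$, the points $w_k$ are bounded by \eqref{eq:lag}. Translate the initial point so that their limit is $0$.

Let $\Gamma'$ interpolate the values $\Gamma'(w_k)=g_k$ linearly, with $\Gamma'=0$ on $(-\infty,0]$ and $\Gamma'=1$ on $[w_1,\infty)$. It is nondecreasing, and it is Lipschitz because $g_k-g_{k+1}\le2k^{-3}$. For $w\ge w_{k+1}$,
\[
w\Gamma'(w)-\Gamma(w)=\int_0^w\big(\Gamma'(w)-\Gamma'(t)\big)dt\ge(g_{k+1}-g_{k+2})w_{k+2}\ge ck^{-6}.\qedhere
\]
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thm:sum}
Fix one of vSGD, mSGD and NaSGD, and an admissible power law \eqref{eq:power} with $a-b\le1/2$. There are $L,c>0$ and $x_0\in\R^5$ for which the following hold, when the method starts from $x_0$ with $v_0=0$ and samples uniformly from \eqref{eq:four}.

(a) For every large $n$ there is an $L$-smooth star-convex $f$ on $\R^5$, with $x^*=0$, such that
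\[
\Prob\big(f(x_n)-f^*\ge c\sqrt{Q_n}\big)\ge c .
\]

(b) For every positive sequence $\delta_n\to0$ there is a single $L$-smooth star-convex $f$ on $\R^5$, with $x^*=0$, such that
\[
\limsup_{n\to\infty}\frac{\E f(x_n)-f^*}{\delta_n\sqrt{Q_n}}=\infty .
\]
In particular, if $3a<1+b$, there is such an $f$ with $\sup_n\E f(x_n)=\infty$.
\end{theorem}

\begin{proof}
Consider stage $j$ with a large horizon $n$, and the associated $R$, $\ell$, $m$ and $\phi_j$. Define the trigger
\[
T_j(p,z,w)=-n^{-10}\,z\,\chi_0(z)\,\chi_0\Big(\frac{10\|p-2Re\|}{\varepsilon_jR}\Big)\,\chi_0\big(Km^3(w-w_m)\big).
\]
By Lemma \ref{lem:clock}, a fixed constant $K$ confines the last factor to $(w_{m+1},w_{m-1})$. On the support of $T_j$ we have $\|x\|\le CR\le C\sqrt n$. So for large $n$,
\[
\|\nabla^2T_j\|\le1,\qquad|T_j|+|\ip{\nabla T_j}x|\le Cn^{-13/2}\le w\Gamma'(w)-\Gamma(w)\quad\text{on this support}.
\]
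The triggers of different stages have disjoint supports. Hence $\Gamma+\sum_jT_j$ is star-convex and nonnegative, by the observation in Section \ref{sec:nec}. Give stage $j$ the horizon $n_j$ and starting step $m_j$, with $m_{j+1}>n_j$. By Lemma \ref{lem:F}, the locally finite sum
\[
f(p,z,w)=\Gamma(w)+\sum_j\big(T_j(p,z,w)+\phi_j(p,z)\big)
\]
is star-convex and satisfies $f\ge\phi_j$ for each $j$. It is $L$-smooth, with $L$ independent of the horizons.

Start from $x_0=(0,0,w_1)$. We have $\partial_wT_j=0$ whenever $w$ is one of the points $w_k$. So on every sample path, step $k$ evaluates the gradient at $w=w_k$, and $T_j$ can act only at step $m_j$. Until a trigger acts, $z$ stays zero and there is no force on $p$. We call the process without any force on $p$ the \emph{free walk}.

For the free walk, the $p$-component of $u_m/R$ converges in law to a standard Gaussian vector as $n\to\infty$. This follows from the Lindeberg theorem, since $\sum_{k\le m}\tilde\gamma_k^2\sim R^2\to\infty$. Also $\beta_k\ge cq_n$ for all $k\le n$. By \eqref{eq:lag}, the $p$-component of $d_{m-1}$ has second moment at most
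\[
3\sum_{k<m}\tilde\gamma_k^2e^{-cq_n(m-k)}\le CR^2e^{-cnq_n/3}+C\gamma_n^2/q_n=o(R^2),
\]
where we used $\gamma_n^2/q_n=\ell^2$. Let $\mathcal L_j$ be the event that the $p$-components of $x_{m-1}$, $u_{m-1}$ and $u_m$ in the free walk are within $\varepsilon_jR/10$ of $2Re$. Its probability tends to a limit $\pi_j>0$. The limit is unchanged if we condition on any fixed event of positive probability that involves finitely many samples.

Suppose that $\mathcal L_j$ occurs and no earlier trigger has acted. At step $m$ the trigger contributes $\partial_zT_j=-n^{-10}$ and nothing else. Thus $Z_m=r_mn^{-10}\in[n^{-11},1]$, and the hypotheses of Lemma \ref{lem:climb} hold. The functions $\phi_i$ with $i\ne j$ vanish near $\ell\Omega$. So with conditional probability at least $p_0$,
\[
f(x_n)\ge\gamma_nF(X_n)\ge c_*\sqrt{Q_n}.
\]
Using only the stage $j=1$ proves (a).

For (b) we choose the $n_j$ inductively. Let $\mathcal A_j$ be the event that, for each $i\le j$, the $p$-component of $y_{m_i-1}$ in the free walk lies outside the ball on which $T_i$ is supported. Let $\mathcal A_0$ be the whole space. If $\Prob(\mathcal A_{j-1})>0$, the Gaussian limit shows that every sufficiently large $n_j$ gives $\Prob(\mathcal A_j)>0$ and
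\[
\E f(x_{n_j})\ge\pi_j'\sqrt{Q_{n_j}},\qquad\pi'_j=\tfrac12c_*p_0\pi_j\Prob(\mathcal A_{j-1}).
\]
The number $\pi_j'$ does not depend on $n_j$, so we can also require $\delta_{n_j}\le\pi_j'/j$. This proves (b). If $3a<1+b$, then $Q_n\to\infty$, and we may take $\delta_n=Q_n^{-1/2}$.
\end{proof}

\begin{remark}
Fix effective steps $\gamma_k\asymp k^{-g}$, where $g=a-b\in(0,1/2)$. With $L$ and $x_0$ as in Theorem \ref{thm:sum}, Theorems \ref{thm:v}, \ref{thm:m} and \ref{thm:sum}(a) show that the worst-case expected gap has exact order
\[
n^{(1-3g)/2-b},\qquad0\le b<(1-g)/2 .
\]
The value $b=0$ covers vSGD and constant damping. Vanishing damping therefore gains precisely the factor $n^{-b}$. For $g\le1/3$ it restores convergence exactly when $b>(1-3g)/2$.
\end{remark}

\section{Conclusion}

For admissible schedules and noise satisfying \eqref{eq:noise}, the condition $\Theta_n\to0$ characterizes last-iterate convergence of vSGD, mSGD and NaSGD on smooth star-convex and quasar-convex functions. For vSGD with nonincreasing learning rates it is the condition of Xiao and Yang. For power laws, the threshold $3a=1+b$ is already forced by sums of four functions with additive noise.

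Our examples have unbounded sets of minimizers, and the noise in Section \ref{sec:sum} is degenerate in two directions. For a single finite sum with additive noise, we proved failure only in expectation and only for $3a<1+b$. Failure in probability for such a sum, and the case $3a=1+b$, remain open.

\begin{thebibliography}{99}

\bibitem{BT} D.~P. Bertsekas and J.~N. Tsitsiklis. Gradient convergence in gradient methods with errors. {\em SIAM Journal on Optimization}, 10(3):627--642, 2000.

\bibitem{DS} Y.~Drori and O.~Shamir. The complexity of finding stationary points with stochastic gradient descent. In {\em International Conference on Machine Learning}, 2020.

\bibitem{GCKP} G.~Garrigos, D.~Cortild, L.~Ketels, and J.~Peypouquet. Last-iterate complexity of SGD for convex and smooth stochastic problems. arXiv:2507.14122, 2025.

\bibitem{GSL} R.~M. Gower, O.~Sebbouh, and N.~Loizou. SGD for structured nonconvex functions: learning rates, minibatching and interpolation. In {\em Artificial Intelligence and Statistics}, 2021.

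\bibitem{GS} B.~Grimmer and Q.~Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.

\bibitem{HMR} M.~Hardt, T.~Ma, and B.~Recht. Gradient descent learns linear dynamical systems. {\em Journal of Machine Learning Research}, 19(29):1--44, 2018.

\bibitem{HSS} O.~Hinder, A.~Sidford, and N.~Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. In {\em Conference on Learning Theory}, 2020.

\bibitem{LV} J.~C.~H. Lee and P.~Valiant. Optimizing star-convex functions. In {\em Foundations of Computer Science}, 2016.

\bibitem{LZ} Z.~Liu and Z.~Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. In {\em International Conference on Learning Representations}, 2024. arXiv:2312.08531.

\bibitem{MB} E.~Moulines and F.~Bach. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. In {\em Advances in Neural Information Processing Systems}, volume~24, 2011.

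\bibitem{NP} Y.~Nesterov and B.~T. Polyak. Cubic regularization of Newton method and its global performance. {\em Mathematical Programming}, 108:177--205, 2006.

\bibitem{OL} A.~Orvieto and A.~Lucchi. Continuous-time models for stochastic optimization algorithms. In {\em Advances in Neural Information Processing Systems}, volume~32, 2019.

\bibitem{PR} R.~Pemantle and J.~S. Rosenthal. Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$. {\em Stochastic Processes and their Applications}, 82:143--155, 1999.

\bibitem{Rei} P.~Reimann. Brownian motors: noisy transport far from equilibrium. {\em Physics Reports}, 361:57--265, 2002.

\bibitem{RM} H.~Robbins and S.~Monro. A stochastic approximation method. {\em Annals of Mathematical Statistics}, 22(3):400--407, 1951.

\bibitem{SGD21} O.~Sebbouh, R.~M. Gower, and A.~Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. In {\em Conference on Learning Theory}, 2021.

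\bibitem{XY} T.~Xiao and G.~Yang. A convergence study of SGD-type methods for stochastic optimization. arXiv preprint, November 2022.

\bibitem{Zhou} Y.~Zhou, J.~Yang, H.~Zhang, Y.~Liang, and V.~Tarokh. SGD converges to global minimum in deep learning via star-convex path. In {\em International Conference on Learning Representations}, 2019.

\end{thebibliography}
\end{document}
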